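# Accelerating Sample-and-Hold Consensus by Withholding Broadcasts

Claude

*Autonomous unpublished manuscript*

***Abstract*—Event-triggered consensus and gradient tracking run on the last values that the agents have broadcast, and skipped broadcasts are usually treated as a loss to be tolerated. This paper proves that they can instead improve the order of the convergence time. Let $\chi$ be the maximum degree divided by the algebraic connectivity. If all agents broadcast together, halving the error can take $\Omega(\chi)$ iterations. On every connected regular bipartite graph, a periodic pattern of skipped broadcasts makes the unmodified consensus recursion halve the error in $O(\sqrt\chi)$ iterations, with transient overshoot $O(\sqrt\chi)$. This time is optimal on cycles, and this overshoot is necessary. On the same graphs, gradient tracking with its step size switched on once per epoch has time constant $O(\kappa\sqrt\chi\log(2\kappa\chi))$ for smooth, strongly convex problems with condition number $\kappa$. On every connected graph of bounded degree, real-valued event times give consensus a halving time of $O(\sqrt\chi\log^4(2+\chi))$. This last construction uses exponentially fine timing and allows exponentially large transients. All schedules are designed offline and assume a common clock and exact arithmetic.**

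***Index Terms*—Consensus, gradient tracking, event-triggered communication, acceleration, multi-agent networks.**

## I. Introduction

Many distributed algorithms for estimation, coordination and optimization rely on one operation: each agent moves toward its neighbors by Laplacian feedback. The DIGing algorithm [1] applies it to both a solution estimate and a gradient estimate. The operation is diffusive, so on a cycle of $N$ agents it takes order $N^2$ iterations.

The known ways to obtain a better order change the update rule. They add momentum [2], [3], use Chebyshev filters [4], [5], or vary the weights in time [6]. With such changes, the optimal communication complexity of strongly convex optimization is known [4], [5]. Long synchronous steps, as in Young's method [7], reduce the number of samples. They do not reduce the order of the elapsed time when a long step is carried out by holding a sample longer.

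Event-triggered methods keep the update rule and change only when messages are sent [8], [9]. Gao, Deng, Li and Li [10] apply this approach to DIGing. Their analysis treats stale values as a perturbation, and their Remarks 1 and 5 anticipate a rate that is unchanged or worse. Their experiments show something else. Full communication needs 359 iterations, whereas their trigger needs as few as 268 while sending in only 9.7% of the iterations [10, Tables I and II].

This observation raises the question studied here: *how much faster can the recursion become if the only freedom is to withhold broadcasts?*

The closest results known to the author concern outdated feedback [11]–[13]. A common delay can improve the rate, but by a factor of at most $e$ [12]. The larger gains in [13] come from a momentum update. Time-triggered and event-triggered consensus are compared in [14], for a steady-state cost under noise.

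The contribution of this paper is to show that the possible gain is unbounded, and to determine its exact order on even cycles.

1. On connected regular bipartite graphs, an explicit schedule reduces the halving time of consensus from order $\chi$ to $O(\sqrt\chi)$ iterations (Theorem 1). The gain is $h=1/(2d)$, where $d$ is the degree.
2. On these graphs, the square-root dependence extends to gradient tracking up to a logarithm, provided that the step size is nonzero only once per epoch (Theorem 2).
3. On all connected graphs of bounded degree, continuous-time consensus admits the same speed-up up to logarithms. On graphs with a single bottleneck the speed-up is exponential in a power of the new halving time (Theorem 3). This is an existence result with exponentially fine timing.
4. Asynchrony and overshoot are both necessary, and no triggering rule improves the order on even cycles (Theorem 4).

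The schedules depend on the graph but not on the data, so they work in every dimension. They excite an oscillation between neighbors and use it to drive the slow modes. This idea is related to vibrational control [15], although here the oscillation comes from stale values alone. It is not claimed that the same mechanism causes the gain observed in [10].

Section II gives the model, and Section III describes the first schedule. Section IV proves the results. Section V gives examples, and Section VI concludes.

## II. Preliminaries and Background

### A. Notation

Norms are Euclidean or induced Euclidean norms. The letter $C$ and the symbol $O(\cdot)$ involve absolute constants that may change between occurrences. A subscript $d$ allows dependence on the maximum degree.

For a stacked vector $x$, let $\bar x$ be the average of its $N$ blocks, and let $\Pi x=x-\mathbf 1\bar x$. Network matrices act on each coordinate separately, so linear estimates are proved for scalar states.

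### B. Graph Theory

The graph is undirected and connected, with $N\ge4$ nodes and maximum degree $d$. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N\le2d$. Put
$$\chi=d/\lambda_2 .$$

### C. Sample-and-Hold Recursions

The agents minimize $f=\frac1N\sum_if_i$ over $\mathbb R^p$. Write $\nabla F(x)=(\nabla f_i(x_i))_i$. The recursion of [10], with a possibly time-varying step size, is
$$
\begin{aligned}
x(t+1)&=x(t)-hL\hat x(t)-\alpha_ty(t),\\
y(t+1)&=y(t)-hL\hat y(t)+\nabla F(x(t+1))-\nabla F(x(t)),
\end{aligned}\tag{1}
$$
with $0<h\le1/d$ and $y(0)=\nabla F(x(0))$.

If agent $i$ broadcasts at time $t$, then $(\hat x_i(t),\hat y_i(t))=(x_i(t),y_i(t))$. Otherwise its held values are unchanged. All agents broadcast at time $0$.

With $\alpha_t=0$, the first line is the consensus recursion
$$x(t+1)=x(t)-hL\hat x(t).\tag{2}$$
Its continuous-time form [8] is
$$\dot x=-L\hat x.\tag{3}$$
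Recursion (2) is exactly (3) with event times restricted to multiples of $h$. A schedule is *synchronous* if all agents have the same event times. Full communication is one example.

## III. Problem Statement and Algorithm Design

The problem is to choose the event times so that $\|\Pi x\|$ decays as quickly as possible.

*Assumption 1:* The graph is $d$-regular and bipartite, and $h=1/(2d)$.

Call the two classes red and black. In Algorithm 1, $K$ is a sufficiently large absolute integer, fixed in Lemma 3.

**Algorithm 1. The broadcast schedule**

- A *red turn* lasts 19 iterations. Red agents broadcast at offsets $0,4,8,12,18$, and black agents are silent.
- A *black turn* lasts 11 iterations. Black agents broadcast at offsets $0,4,10$, and red agents are silent.
- A *round* is a red turn followed by a black turn.
- A *wave of order $n$* consists of $n$ rounds, one iteration without broadcasts, and $n$ further rounds. In its first iteration the black agents also broadcast.
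- A *block of order $n$* consists of $Kn$ iterations of full communication, a wave of order $n$, and $Kn$ further iterations of full communication.
- A *period* consists of the blocks of orders $1,2,4,\dots$, up to the first power of two that is at least $\sqrt\chi$.

A period has $P=O(\sqrt\chi)$ iterations. Given $h$, an agent needs only its color, the clock and $\chi$. An upper bound can be used in place of $\chi$ throughout.

## IV. Main Results

### A. Consensus on Regular Bipartite Graphs

Under Assumption 1, take a singular value decomposition of the red-to-black adjacency matrix divided by $d$. The schedule treats agents of one color alike, so (2) splits orthogonally into the systems
$$
r^+=r+\tfrac12(\sigma\hat b-\hat r),\qquad b^+=b+\tfrac12(\sigma\hat r-\hat b),\tag{4}
$$
one for each singular value $\sigma\in[0,1]$.

Put $s=1-\sigma^2$. Exactly one system has $s=0$, and it contains the consensus direction. Every other system has $s\ge1-\sigma\ge1/\chi$.

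*Lemma 1:* Write $c=\hat b$. One round maps $(r,b,c)$ to
$$
b'=b-\tfrac{19}2sc,\qquad r'=r-\tfrac{11}2s(2r-\sigma c),\qquad c'=2b'-\sigma(2r-\sigma c).\tag{5}
$$
At its end, $\sigma\hat r=2b'-c'$.

*Proof:* During the red turn, $c$ is constant. Holding a red sample for $k$ iterations multiplies $r-\sigma c$ by $1-k/2$. The five holds have multipliers $-1,-1,-1,-2,\frac12$.

Their product is $1$, so $r$ returns to its initial value. The product of the first four is $2$, so the last sample is $\hat r=2r-\sigma c$. Since $r$ returns, (4) shows that $\hat r$ has time average $\sigma c$ over the turn. Thus $b$ changes by $\frac{19}2(\sigma^2-1)c$.

The black turn is treated in the same way, with multipliers $-1,-2,\frac12$. □

Let $\theta=4/15$. For $s\le1/100$, define $\varphi\in[0,1]$ and $\eta$ by
$$\cos\varphi=1-15s,\qquad\eta=\theta(1-\cos n\varphi).$$
For $s>1/100$, put $\eta=0$.

*Lemma 2:* Consider (4) during a wave of order $n$.

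(i) Any run of consecutive iterations multiplies the norm of $(r,b,\hat r,\hat b)$ by at most $Cn^2e^{Cns}$.

(ii) If the wave starts from $r=b=1$, all four variables have magnitude at most $Cne^{Cns}$ throughout. At its end,
$$\frac{r+b}2=1-\eta^2+O(ns\,e^{Cns}).\tag{6}$$

*Proof:* For $s>1/100$, everything follows from the trivial growth bound $e^{Cn}$. Let $0<s\le1/100$. The case $s=0$ follows by continuity.

Introduce the coordinates
$$m=\frac{19r+11b}{30},\qquad g=b-r,\qquad v=c-(1-\theta)m .$$
Then $(r+b)/2=m+\theta g/2$. Since $0\le1-\sigma\le s$, (5) gives
$$
\begin{aligned}
m'&=m+O(s|m|+s|g|+s^2|v|),\\
g'&=g-15sv+O(s^2|m|+s|g|+s^2|v|),\\
v'&=v+2g'+O(s|m|+s|g|+s|v|).
\end{aligned}\tag{7}
$$
Call the map without error terms the ideal map. It fixes $m$, and its $j$th power acts on $(g,v)$ as
$$
\cos(j\varphi)I+\frac{\sin j\varphi}{\sin\varphi}\begin{pmatrix}15s&-15s\\2&-15s\end{pmatrix}.\tag{8}
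$$
Here $|\sin j\varphi/\sin\varphi|\le\min\{j,C/\sqrt s\}$.

Set $\omega=\max\{\sqrt s,1/n\}$ and consider the two norms
$$
\mathcal N_1=|m|+|g|/\sqrt s+|v|,\qquad\mathcal N_2=|m|+|g|+\omega|v|.
$$
In either norm, the first $n$ ideal powers are bounded by $C$, and the error in (7) has operator norm $O(s)$. Expand the true powers in terms of this error. For $j\le n$, they are bounded by $Ce^{Cns}$ and differ from the ideal powers by $O(\Delta)$, where $\Delta=ns\,e^{Cns}$.

The bound in $\mathcal N_2$ shows that up to $n$ rounds have ordinary norm at most $Cne^{Cns}$. Any run within the wave consists of at most two such groups of rounds and a bounded number of other iterations. This proves (i).

For (ii), the initial point is $(m,g,v)=(1,0,\theta)$. The estimates in $\mathcal N_1$ bound the first $n$ rounds by $Ce^{Cns}$. By (8), these rounds end with
$$r=1+O(\Delta),\qquad b=1+O(\Delta),\qquad c=1-\eta+O(\Delta).$$
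Lemma 1 gives $\hat r=1+\eta+O(\Delta)$. The silent iteration therefore produces $r=1-\eta+O(\Delta)$ and $b=1+\eta+O(\Delta)$. Equivalently,
$$m=1-\theta\eta+O(\Delta),\qquad g=2\eta+O(\Delta),\qquad v=O(e^{Cns}).$$

For the last $n$ rounds use $\mathcal N_2$. All variables stay within $Cne^{Cns}$, and the final values satisfy
$$m=1-\theta\eta+O(\Delta),\qquad g=2\eta\cos n\varphi+O(\Delta).$$
Hence $m+\theta g/2=1-\eta^2+O(\Delta)$. □

*Remark 1:* The first half of the wave stores a multiple of the slow component in the difference between red and black held values. The silent iteration transfers this difference to the states. The second half subtracts it from the slow component. The oscillation has frequency of order $\sqrt s$, whereas diffusion has rate of order $s$.

*Lemma 3:* For a sufficiently large absolute $K$, a block of order $n$ has the following properties in (4).

(i) Its map on $(r,b)$ has norm at most $e^{-\eta^2-ns}$.

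(ii) During the block, states and held values are at most $Cn$ times the initial norm.

(iii) A perturbation added to $(r,b)$ during the block is multiplied by at most $Cn^2$ at its end.

*Proof:* Put $a=(r+b)/2$, so that $r^2+b^2=2a^2+g^2/2$. An iteration of full communication multiplies $a$ by $(1+\sigma)/2$ and $g$ by $(1-\sigma)/2$. Both factors are at most $e^{-s/4}$, and the second is also at most $s/2$. For $K\ge6$,
$$n(s/2)^{Kn}\le s\,e^{-Kns/2}.\tag{9}$$

Apply (6) to the $a$-to-$a$ entry of the block. Each other entry contains the factor $((1-\sigma)/2)^{Kn}$, so Lemma 2(i) and (9) apply to it. Since $\eta^2<0.3$, the block has norm at most
$$
e^{-Kns/2}\big(1-\eta^2+Cns\,e^{Cns}\big)\le e^{-\eta^2-(K/2-3C)ns}.
$$
This proves (i) for large $K$.

For (ii), the opening iterations absorb the factor $e^{Cns}$ in Lemma 2(ii). The contribution of the initial $g$ is controlled by Lemma 2(i) and (9). For (iii), the closing iterations absorb the factor $e^{Cns}$ in Lemma 2(i). □

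**Theorem 1.** *Under Assumption 1, run (2) with Algorithm 1. Its period satisfies $P\le C\sqrt\chi$. For every initial state and every $k\ge0$,*
$$\|\Pi x(kP)\|\le e^{-k/100}\|\Pi x(0)\|.$$
*Moreover, for all $t\ge kP$,*
$$\|\Pi x(t)\|+\|\Pi\hat x(t)\|\le C\sqrt\chi\,e^{-k/100}\|\Pi x(0)\|.\tag{10}$$

*Proof:* In the system with $s=0$, the first iteration gives $r=b$, and this persists. In the other systems no block increases the norm, by Lemma 3(i). It suffices to find one contracting block for each.

If $s>1/100$, the first block contracts by $e^{-1/100}$.

If $1/\chi\le s\le1/100$, then $1\ge\varphi\ge\sqrt{30s}\ge\chi^{-1/2}$. Some block in the period therefore has $n\varphi\in[1,2]$. For that block,
$$\eta^2\ge\theta^2(1-\cos1)^2>1/100 .$$
This proves the first bound. Lemma 3(ii) gives (10). □

### B. Gradient Tracking

*Assumption 2:* Each $\nabla f_i$ is $\ell$-Lipschitz, and $f$ is $\mu$-strongly convex with minimizer $x^*$. Put $\kappa=\ell/\mu$.

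An *epoch* of (1) consists of one fully communicating iteration with $\alpha_t=1/\ell$, followed by $q$ periods of Algorithm 1 with $\alpha_t=0$. Define
$$
X=\|\Pi x\|,\qquad Y=\|\Pi y\|/\ell,\qquad Z=\sqrt N\|\bar x-x^*\|,\qquad\mathcal V=Z+4(X+Y).
$$
Note that $\|x-\mathbf 1x^*\|\le\mathcal V$.

**Theorem 2.** *Under Assumptions 1 and 2, take $q=\lceil C\log(2\kappa\chi)\rceil$ with $C$ sufficiently large. Each epoch multiplies $\mathcal V$ by at most $1-1/(2\kappa)$. Consequently, for $0<\epsilon\le1/2$, the bound $\mathcal V\le\epsilon\mathcal V(0)$ holds at the end of an epoch after*
$$O\big(\kappa\sqrt\chi\,\log(2\kappa\chi)\log(1/\epsilon)\big)$$
*iterations. The same quantity bounds the number of broadcasts per agent.*

*Proof:* Every schedule preserves $\bar y=\frac1N\sum_i\nabla f_i(x_i)$. Hence
$$\sqrt N\|\bar y-\nabla f(\bar x)\|\le\ell X .$$
The first iteration of the epoch thus moves $x$ by at most $2X+Y+Z$. Using the contraction of gradient descent, it gives
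$$
X^+\le X+Y,\qquad Y^+\le2X+2Y+Z,\qquad Z^+\le(1-1/\kappa)Z+X.
$$

During the remaining iterations, $x$ follows (2) and $Z$ is constant. The variable $y$ follows the same linear recursion, with the gradient increments as inputs.

By (10), each input in the $j$th period has norm at most $C\ell\sqrt\chi\,e^{-j/100}X^+$. There are $O(\sqrt\chi)$ such inputs. By Lemma 3, each is multiplied by at most $C\chi$ at the end of that period. Its disagreement then contracts by $e^{-(q-j)/100}$. Summing gives
$$
X_{\rm end}\le e^{-q/100}X^+,\qquad Y_{\rm end}\le e^{-q/100}\big(Y^++Cq\chi^2X^+\big).
$$
The choice of $q$ ensures that $X_{\rm end}+Y_{\rm end}\le(X+Y+Z)/(8\kappa)$. Therefore
$$
\mathcal V_{\rm end}\le\Big(1-\frac1{2\kappa}\Big)Z+\frac32(X+Y)\le\Big(1-\frac1{2\kappa}\Big)\mathcal V .\qquad\square
$$

### C. Consensus on Arbitrary Graphs

Assumption 1 is now dropped, and event times are real. The construction copies a tiny multiple of the slow components into fast modes, amplifies those modes, and feeds them back with a negative sign. Auxiliary letters in this subsection are independent of those above.

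Rescale time by $2d$, so that (3) has matrix $\mathcal L=L/(2d)$ with spectrum in $[0,1]$. Two operations are available.

*Synchronous holds.* A common hold of length $\tau$ applies $I-\tau\mathcal L$. Call a polynomial $\pi$ *admissible* if $\pi(0)=1$ and all its roots are real and positive. Then $\pi(\mathcal L)$ can be applied in time $T_\pi$, the sum of the reciprocal roots. For $\lambda\ge0$,
$$|\pi(\lambda)-1|\le e^{T_\pi\lambda}-1.\tag{11}$$

*One extra broadcast.* Let $S$ be the diagonal matrix of signs of a proper two-coloring of a spanning tree. During a common hold of length $\tau$, let one color broadcast again after time $\xi$. With $Q=(I\pm S)/2$, the resulting map is exactly $I-\tau\mathcal L+\xi(\tau-\xi)\mathcal LQ\mathcal L$. Hence every matrix
$$
\Gamma(c)=I-\tau\mathcal L+|c|\mathcal L^2+cH,\qquad H=\mathcal LS\mathcal L,\qquad|c|\le\tau^2/8,\tag{12}
$$
can be applied in time $\tau$.

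Put $\nu=1/(2d)$. Every node meets an edge joining opposite signs. Such an edge contributes $2(x_i^2+x_j^2)$ to $x^T(SLS+L)x$, so
$$S\mathcal LS+\mathcal L\succeq2\nu I.\tag{13}$$

*Lemma 4 (Copying):* Let $0<\delta<1$, and let $n\ge1/\delta$ exceed a sufficiently large absolute constant. Suppose that a real polynomial $\rho$ of degree at most $n$ satisfies $\rho(0)=1$, $|\rho|\le2^n$ on $[0,1]$, and $|\rho|\le\delta$ at the nonzero eigenvalues of $\mathcal L$. Put
$$X_0=\mathcal LS\Pi-\Pi S\mathcal L .$$
For every $0<a\le n^{-15n}$, there are finite schedules of duration at most $1$ with maps
$$U=B+a\big(X_0+O(\delta)\big),\qquad U'=B-a\big(X_0^T+O(\delta)\big).$$
Here $B$ is a polynomial in $\mathcal L$ with $\|B-I\|=O(\delta)$.

*Proof:* Define
$$
\psi(\lambda)=\frac{\rho(\lambda)-1}\lambda,\qquad V(\lambda)=\prod_{j=1}^n\Big(1-\frac\lambda{jn^4}\Big),\qquad\varepsilon=n^{-7n}.
$$
Then $\mathcal L\psi(\mathcal L)=-\Pi+O(\delta)$. Markov's polynomial inequality gives $|\psi|\le2n^22^n\le4^n$ on $[0,1]$. The Chebyshev growth bound then gives $|\psi(\lambda)|\le(16\lambda)^n$ for $\lambda\ge1$.

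At the points $(j+\frac12)n^4$, $0\le j\le n$, the polynomial $V$ alternates in sign, and
$$|V|\ge\frac1{4\,n!}\ge n^{-n}>\varepsilon|\psi| .$$
Thus $\tilde V=(V+\varepsilon\psi)/(1+\varepsilon\psi(0))$ is admissible, with $n$ roots exceeding $n^4/2$.

From now on, evaluate these polynomials at $\mathcal L$. Set
$$\tau=n^{-3},\qquad k=4n,\qquad c=a/\varepsilon,\qquad c_j=c(-1)^j\binom kj .$$
For large $n$, these coefficients are allowed in (12). Use the schedule
$$U=[V\Gamma(c_k)]\cdots[V\Gamma(c_1)]\,[\tilde V\Gamma(c_0)],$$
whose duration is $O(n^{-2})$.

Expand $U$ in the perturbations $|c_j|\mathcal L^2+c_jH$. All unperturbed factors have norm at most $1$. Since $c\le n^{-8n}$, the terms of order at least two have total norm at most $(2c\,2^k)^2\le a/n$. Collect the zeroth-order term and the first-order terms in $|c_j|\mathcal L^2$ into $B$. Then $\|B-I\|=O(n^{-2})$.

Write $M=V(I-\tau\mathcal L)$ and $R=\tilde VV^{-1}$. The remaining terms are exactly
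$$
cM^kV(RH-HR)+cV\Big(\sum_{j=0}^k(-1)^j\binom kjM^{k-j}HM^j\Big)R.\tag{14}
$$
The sum is the $k$-fold commutator of $M$ with $H$. Since $\|M-I\|\le2n^{-3}$, its norm is at most $(4n^{-3})^k\le\varepsilon/n$.

Finally, $R=(I+\varepsilon\psi V^{-1})/(1+\varepsilon\psi(0))$ and $V^{-1}=I+O(n^{-3})$. Using $\mathcal L\psi=-\Pi+O(\delta)$ gives
$$RH-HR=\varepsilon\big(X_0+O(\delta)\big).$$
As $M^kV=I+O(n^{-2})$, (14) equals $a(X_0+O(\delta))$.

Every factor of $U$ is symmetric. Reversing their order and replacing $S$ by $-S$ therefore gives $U'$. □

The amplification must be nearly uniform over the fast modes. Two complementary polynomials achieve this.

*Lemma 5 (Amplification):* For every sufficiently large integer $m$, there are admissible polynomials $\pi_1,\pi_2$ and numbers $0<a_i\le e^{-m}$ such that
$$T_{\pi_i}\le C_d\,m\log^3m,$$
$$0\le a_i^2\pi_i\le1\ \text{ on }[0,1],\qquad a_1^2\pi_1+a_2^2\pi_2\ge\nu/4\ \text{ on }[\nu,1].$$

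*Proof:* Put $j=\lceil4d\log(4m)\rceil$ and $k=m(j-1)$. The polynomial
$$w(u)=\Big(\frac{1-(1-u)^j}u\Big)^{2m}$$
has degree $2k$ and lies between $1$ and $j^{2m}$ on $[0,1]$. It has the Karlin–Shapley representation [16]
$$w=A_1^2+u(1-u)A_2^2,$$
where $A_1,A_2$ have degrees $k,k-1$ and all their roots lie in $(0,1)$.

To recall why, set $u=\sin^2(\vartheta/2)$. By the Fejér–Riesz theorem, $w=|J(e^{\mathrm i\vartheta})|^2$ for a real polynomial $J$ with $2k$ zeros inside the unit disk. The real and imaginary parts of $e^{-\mathrm ik\vartheta}J(e^{\mathrm i\vartheta})$ are $A_1$ and $\sqrt{u(1-u)}A_2$. Its argument increases by $k\pi$ on $[0,\pi]$, which gives the required roots.

Define
$$P_1=u^{2m}A_1^2,\qquad P_2=u^{2m+2}(1-u)A_2^2 .$$
Both are nonnegative on $[0,1]$, where
$$u\big(1-(1-u)^j\big)^{2m}\le P_1+P_2\le1 .$$
For $u\ge\nu/2$ we have $(1-u)^j\le1/(4m)$, so the left side is at least $\nu/4$.

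Let $u_0=j^{-2}$. On $[-u_0,0]$, the Chebyshev growth bound shows that $A_1^2$ and $|u|(1-u)A_2^2$ are at most $j^{2m}e^{4k\sqrt{u_0}}\le(je^2)^{2m}$. For $j\ge e^3$, it follows that on this interval
$$0\le P_i\le(e^2/j)^{2m}\le e^{-2m}.$$

Substitute $u=(1+u_0)\lambda-u_0$, and set $a_i^2=P_i(-u_0)>0$ and $\pi_i=P_i/a_i^2$. Since $\lambda\ge\nu$ implies $u\ge\nu/2$, the stated inequalities hold. Each $\pi_i$ has at most $2mj+1$ roots, all real and at least $1/(2j^2)$. Hence $T_{\pi_i}\le6mj^3$. □

Let $n_*$ be the least integer $n\ge2$ for which some real polynomial $\rho$ of degree at most $n$ satisfies $\rho(0)=1$, $|\rho|\le2^n$ on $[0,1]$, and $|\rho|\le1/2$ at every nonzero eigenvalue of $\mathcal L$. Shifted Chebyshev polynomials give $n_*=O(\sqrt\chi)$.

**Theorem 3.** *For every connected graph, (3) has a data-independent periodic schedule, with finitely many events per period, that halves $\|\Pi x\|$ in each period. The period is at most*
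$$C_d\,n_*\log^4n_*\le C_d\sqrt\chi\,\log^4(2+\chi).$$
*For all sufficiently small $h$, depending on the graph, the same holds for (2), with these bounds divided by $h$.*

*Proof:* Fix a small $\delta$ depending only on $d$. A fixed power of the polynomial defining $n_*$ satisfies the hypotheses of Lemma 4 for some sufficiently large $n\le C_dn_*$.

Apply Lemma 5 with $m=\lceil15n\log n\rceil$. Apply Lemma 4 with $a=a_i$ to obtain $U_i,U_i'$ for $i=1,2$. Put
$$
T=\max\{1,T_{\pi_1},T_{\pi_2}\},\qquad W=(I-\mathcal L)^{\lceil T/\delta\rceil},\qquad\Phi_i=WU_i'\,\pi_i(\mathcal L)\,U_iW.
$$
Each $\Phi_i$ is realized by a finite schedule of duration at most $C_dn\log^4n$. By (11),
$$
\|W\pi_i(\mathcal L)\|\le1,\qquad\|W^2(\pi_i(\mathcal L)-I)\|\le\delta,\qquad\|\mathcal LW\|\le\delta .
$$

Expand $\Phi_i$ using Lemma 4. Since $B$ commutes with $\mathcal L$, the term containing $B$ twice is $W^2+O(\delta)$. The terms containing $B$ once are $O(a_i)$. In the last term, use $\|a_i^2\pi_i(\mathcal L)\|\le1$ and $X_0W=\mathcal LS\Pi W+O(\delta)$. This gives
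$$
\Phi_i=W(I-E_i)W+O(\delta),\qquad E_i=a_i^2\,\Pi S\mathcal L^2\pi_i(\mathcal L)S\Pi,\tag{15}
$$
with $0\preceq E_i\preceq I$.

On $[0,1]$, Lemma 5 implies
$$\lambda^2(a_1^2\pi_1+a_2^2\pi_2)\ge\frac{\nu^2}4(\lambda-\nu).$$
Together with (13), this yields
$$E_1+E_2+\mathcal L\succeq\frac{\nu^3}4I\quad\text{on }\mathbf 1^\perp.\tag{16}$$

Take a unit vector $x\perp\mathbf 1$, and apply in order the six positive semidefinite contractions
$$W,\quad I-E_1,\quad W,\quad W,\quad I-E_2,\quad W.$$
Let $D$ be the total loss of squared norm. Each factor $A$ satisfies $(I-A)^2\preceq I-A\preceq I-A^2$. If $z$ is its input, then
$$\|z-Az\|\le\|(I-A)^{1/2}z\|\le\sqrt D .$$
Each input is therefore within $5\sqrt D$ of $x$, and $x^T(I-A)x\le36D$ for every factor. Since $I-W\succeq\mathcal L$, (16) gives $D\ge\nu^3/432$.

Choose $\delta$ to be a small enough multiple of $\nu^3$. By (15), $\Phi_2\Phi_1$ has norm at most $1-\nu^3/1000$ on its invariant subspace $\mathbf 1^\perp$. Repeating it $C_d$ times gives norm at most $1/4$.

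The period map depends continuously on its finitely many distinct event times. For small enough $h$, rounding these times to the sampling grid leaves its norm on $\mathbf 1^\perp$ at most $1/2$. □

### D. Lower Bounds

**Theorem 4.** *The following bounds hold even if event times depend on the entire network state.*

*(a) On every connected graph there is an initial state of (2) with the following property. If $\|\Pi\hat x(t)\|\le A\|\Pi x(0)\|$ throughout, halving $\|\Pi x\|$ takes at least $1/(2Ah\lambda_2)$ iterations.*

*(b) On every connected graph there are costs with $\mu=\ell=1$ and an initial state for which (1) needs at least $1/(5h\lambda_2)\ge\chi/5$ iterations to halve $\|x-\mathbf 1x^*\|$. This holds for every synchronous schedule and all step sizes $\alpha_t\in[0,2]$.*

*(c) On an even cycle with $N\ge100$, there is an initial state from which every schedule for (3) needs time at least $N/200$ to halve $\|\Pi x\|$.*

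*Proof:* For (a) and (b), let $w=h\lambda_2$ and start from a unit eigenvector $x(0)=\phi$ for $\lambda_2$.

(a) We have $\phi^Tx(t)=1-w\sum_{j<t}\phi^T\hat x(j)\ge1-wAt$.

(b) Take $f_i(u)=\frac12(u-\phi_i)^2$, so that $x^*=0$ and $y(0)=0$. Under a synchronous schedule, all vectors remain multiples of $\phi$. Identify them with their coefficients and put $z=x-y$. Then
$$z^+=z+w\hat y,\qquad y^+=(1-\alpha_t)y-w(\hat x+\hat y).$$
The quantity $|z-1|+|y|$ starts at zero and bounds $|x-1|$. Until it exceeds $1/2$, we have $|\hat x|\le3/2$ and $|\hat y|\le1/2$. It therefore grows by at most $5w/2$ per iteration.

(c) Start with $+1$ on one half of the cycle and $-1$ on the other. Let $u_j(t)$ be the largest displacement up to time $t$ among agents at distance at least $j$ from the opposite half. Held values are past states, so
$$
u_1(t)\le4\int_0^t(1+u_1),\qquad u_j(t)\le4\int_0^tu_{j-1}\quad(j\ge2).
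$$
It follows that
$$u_j(t)\le\sum_{k\ge j}\frac{(4t)^k}{k!}\le2^{-j}e^{8t}.$$
For $j=\lceil N/8\rceil$ and $t\le N/200$, this is below $0.1$. At least half of the agents are that far from the opposite half. The mean is zero, so $\|\Pi x(t)\|\ge0.9\sqrt{N/2}>\frac12\|\Pi x(0)\|$. □

*Remark 2:* By (a), any schedule that halves the disagreement in $O(\sqrt\chi)$ iterations has worst-case overshoot $\Omega(\sqrt\chi)$. Thus the overshoot in Theorem 1 is optimal for its speed.

The analysis of [10] imposes $\|\hat x-x\|\le\beta\|\Pi x\|$, with $\beta<1$ small enough that $\|\Pi x\|$ decreases under (2). This forces $A\le2$. Any trigger obeying that tolerance can improve the worst-case halving time of consensus by only a constant factor.

*Remark 3:* The schedules are sensitive. In Algorithm 1, a perturbation injected during a wave may grow exponentially before the closing iterations reduce it. This also applies to the tracking variable in Theorem 2. Theorem 3 uses time offsets of size $n^{-\Omega(n)}$ and correspondingly large amplification. No floating-point guarantee is claimed.

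## V. Examples

The following examples are analytical. No simulations are reported.

### A. Cycles and Tori

On an even cycle, $\chi=\Theta(N^2)$. With $h=1/4$, full communication has halving time $\Theta(N^2)$. By Theorems 1 and 4(c), the best worst-case halving time over all triggering rules is $\Theta(N)$.

For fixed $\kappa$, Theorem 2 halves $\mathcal V$ in $O(N\log N)$ iterations. On the instance in Theorem 4(b), every synchronous schedule needs $\Omega(N^2)$ iterations to halve the error, even with the same switched step sizes.

On a square torus with even side length, the consensus halving time falls from $\Theta(N)$ to $O(\sqrt N)$.

### B. A Single Bottleneck

Join two bounded-degree expanders of equal size by one edge. Then $\chi=\Theta(N)$, while $\lambda_3$ is bounded below. The polynomial
$$\rho(\lambda)=(1-2\chi\lambda)(1-\lambda)^{n-1}$$
vanishes at $\lambda_2/(2d)$ and shows that $n_*=O(\log N)$.

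Theorem 3 therefore reduces the halving time of (3) from order $N$ to $O(\log N\,(\log\log N)^4)$. The constants in this example depend on the degree and the expansion.

## VI. Conclusion

Broadcast timing alone can improve the order of the convergence time of Laplacian consensus. On regular bipartite graphs it gives a square-root speed-up with integer event times and optimal overshoot. That speed-up carries over to gradient tracking with a switched step size. With sufficiently fine timing, consensus can be accelerated on every connected graph of bounded degree.

Two questions remain open. The first is whether arbitrary graphs admit such acceleration with $h$ of order $1/d$ and polynomial overshoot. The second is whether DIGing with a constant step size admits it.

## References

[1] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, vol. 27, no. 4, 2017.

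[2] S. Muthukrishnan, B. Ghosh, and M. H. Schultz, "First- and second-order diffusive methods for rapid, coarse, distributed load balancing," *Theory Comput. Syst.*, vol. 31, 1998.

[3] A. Olshevsky, "Linear time average consensus on fixed graphs and implications for decentralized optimization and multi-agent control," arXiv:1411.4186.

[4] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," arXiv:1702.08704.

[5] D. Kovalev, A. Salim, and P. Richtárik, "Optimal and practical algorithms for smooth and strongly convex decentralized optimization," arXiv:2006.11773.

[6] J. M. Hendrickx, R. M. Jungers, A. Olshevsky, and G. Vankeerberghen, "Graph diameter, eigenvalues, and minimum-time consensus," *Automatica*, vol. 50, 2014.

[7] D. Young, "On Richardson's method for solving linear systems with positive definite matrices," *J. Math. and Phys.*, vol. 32, 1953.

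[8] D. V. Dimarogonas, E. Frazzoli, and K. H. Johansson, "Distributed event-triggered control for multi-agent systems," *IEEE Trans. Autom. Control*, vol. 57, no. 5, 2012.

[9] C. Nowzari, J. Cortés, and G. J. Pappas, "Event-triggered communication and control for multi-agent average consensus," arXiv:1609.06984.

[10] L. Gao, S. Deng, H. Li, and C. Li, "An event-triggered approach for gradient tracking in consensus-based distributed optimization," *IEEE Trans. Netw. Sci. Eng.*, 2022, doi: 10.1109/TNSE.2021.3122927.

[11] Y. Cao, W. Ren, and Y. Chen, "Multi-agent consensus using both current and outdated states," in *Proc. IFAC World Congress*, 2008.

[12] H. Moradian and S. S. Kia, "On the positive effect of delay on the rate of convergence of a class of linear time-delayed systems," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[13] A.-S. Esteki, H. Moradian, and S. S. Kia, "The fastest linearly converging discrete-time average consensus using buffered information," arXiv:2206.09916.

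[14] D. Meister, F. Aurzada, M. A. Lifshits, and F. Allgöwer, "Time- versus event-triggered consensus of a single-integrator multi-agent system," arXiv:2303.11097.

[15] S. M. Meerkov, "Principle of vibrational control: Theory and applications," *IEEE Trans. Autom. Control*, vol. 25, 1980.

[16] S. Karlin and L. S. Shapley, *Geometry of Moment Spaces*, Mem. Amer. Math. Soc., no. 12, 1953.
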